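# Optimal Trade-offs between Communication and Convergence for Quantized Distributed Estimation with Finite-State Triggers and Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a sensor network can estimate a parameter from binary measurements when its average bit-rate is $O(k^{-\nu})$, $0<\nu<1$, and packets are lost independently. Each sensor keeps its untransmitted measurement information in a register with $S_k$ states. The clock, a data-independent random seed and the record of past packets are not charged as memory. The regressors are deterministic and cooperatively exciting, and the noises are independent with known regular distributions. The minimax mean square error is shown to be of order $k^{-(1-\nu)}(\ln k)^{-2(S-1)}$ for a fixed number $S$ of states. Its exponent remains $1-\nu$ when $S_k=o(\ln k)$, becomes $1-\nu/3$ when $\ln k\ll S_k=k^{o(1)}$, and equals $\min\{1,1-(\nu-2\mu)/3\}$ when $S_k\asymp k^\mu$, $\mu>0$. The lower bounds allow arbitrarily long packets and lossless acknowledged links, while the algorithm uses unacknowledged one-bit packets. For fixed $S$, event triggering is worth exactly one state. For periodic models, the same exponents are attained at a single collector without feedback, even if the other sensors keep no record of past packets.

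## I. INTRODUCTION

A battery-powered sensor should transmit rarely and briefly, and much work on distributed estimation aims at making its communication rate vanish. He et al. [2] achieve this with real-valued messages, and Ke et al. [3] with one-bit messages. Wang, Zhao, Zhang and Johansson [1] add binary measurements and packet losses that cannot be told apart from silence. At bit-rate $O(k^{-\nu})$, their squared error is $O(k^{-(1-\nu)})$ up to logarithmic factors. They propose this trade-off as a design rule, and they ask about better triggers and about the interplay between quantization and triggering.

The trade-off in [1] is an upper bound for one algorithm, so it does not show that any accuracy must be lost. In fact, sensors that accumulate their data exactly can report efficiently to a fusion center at a vanishing rate [4]. Likewise, a sensor that runs least squares locally attains the unquantized Cramér–Rao bound with one bit per step [5]. The cost of silence therefore depends on what a sensor remembers while it is silent. In the language of dynamic event triggering [6], it depends on how finely the internal variable of the trigger is quantized.

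Inference with a clocked finite memory goes back to Cover [7]. See [8] for a survey and [9] for recent bounds on streaming mean estimation. The closest results concern the coin problem, where one automaton reads identically distributed bits and decides between two known biases. Brody and Verbin [10] and Steinberger [11] show that a bounded number of states resolves only inverse-polylogarithmic biases. Braverman, Garg and Zamir [12] find a transition from logarithmic to polynomial width at bias $L^{-1/3}$ for $L$ samples. Their ideas are used below, and the exponent $1/3$ comes from [12].

The coin problem has no communication budget. In the present problem, transmission times carry information, the sensors interact, the measurements are not identically distributed, and the operating point is unknown. This paper makes three contributions under the model and assumptions of Section II.

- The minimax mean square error at bit-rate $O(k^{-\nu})$ is determined in four memory regimes (Theorem 3).

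| Register size | Optimal mean square error |
|---|---|
| fixed $S$ | $\asymp k^{-(1-\nu)}(\ln k)^{-2(S-1)}$ |
| $S_k=o(\ln k)$ | $k^{-(1-\nu)+o(1)}$ |
| $S_k/\ln k\to\infty$ and $S_k=k^{o(1)}$ | $k^{-(1-\nu/3)+o(1)}$ |
| $S_k\asymp k^\mu$, $\mu>0$ | $\asymp k^{-1}+k^{-1+(\nu-2\mu)/3}$ |

  Thus the exponent of [1] is optimal for very small registers, but $O(\ln\ln k)$ bits remove two thirds of the loss. The rate $1/k$ requires order $k^{\nu/2}$ states, and that many suffice.

- For fixed $S$, event-triggered algorithms with $S$ states and time-triggered algorithms with $S+1$ states have the same optimal order of error (Theorem 4).

- For periodic regressors and noise distributions, the last three rates are attained at one collector without feedback. All other sensors are plain clocked automata, and the loss probability need not be known (Theorem 5).

Section II sets up the problem, and Section III constructs the algorithm. Section IV proves the upper bounds, the lower bounds and the resulting trade-off. An example and conclusions follow in Sections V and VI.

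## II. PROBLEM FORMULATION

### A. Graph theory

The sensors $1,\dots,m$, with $m\ge2$, are the vertices of an undirected graph $\mathcal G$. The neighbors of sensor $i$ form the set $\mathcal N_i$.

### B. System description

As in [1], sensor $i$ observes only the bit $s_{k,i}$ in
$$y_{k,i}=\phi_{k,i}^T\theta+d_{k,i},\qquad s_{k,i}=I_{\{y_{k,i}\le C_i\}},\tag{1}$$
where $\theta\in\mathbb R^n$ is unknown. If its trigger $\gamma^e_{k,i}$ equals 1, it broadcasts one bit $z_{k,i}$. A neighbor $j$ receives this bit if $\gamma^d_{k,ji}=1$. A lost packet looks like silence, and there are no acknowledgements.

Sensor $i$ has a *register* $x_{k,i}\in\{1,\dots,S_k\}$, where $x_{0,i}=1$ and $S_k$ is nondecreasing. Its *log* $\mathcal H_{k,i}$ lists the packets it has sent or received up to time $k$, with their times and senders. A common *seed* $W$ holds all dithers and other design randomness. The seed is independent of the noises and losses, and its law does not depend on $\theta$. An algorithm is any family of measurable rules
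$$(x_{k,i},\gamma^e_{k,i},z_{k,i})=\Phi_{k,i}(x_{k-1,i},s_{k,i},\mathcal H_{k-1,i},W),\qquad \hat\theta_{k,i}=\Theta_{k,i}(x_{k,i},\mathcal H_{k,i},W).\tag{2}$$

Only untransmitted measurement information is restricted by (2). This describes a node whose processor acquires data at communication events, while a small circuit watches the measurements between events. Static triggers have $S=1$. The algorithm of [1] updates a real vector at each step and so has an infinite register.

Let $B_i(k)=\sum_{t\le k}\gamma^e_{t,i}$. The global average bit-rate of [1] is
$$\kappa(k)=\frac{\sum_i|\mathcal N_i|B_i(k)}{k\sum_i|\mathcal N_i|}.$$
A *$(\nu,S)$-algorithm* is an algorithm (2) with $\sup_\theta\mathbb E_\theta\kappa(k)=O(k^{-\nu})$. It is *time-triggered* if each $\gamma^e_{k,i}$ is a function of $W$ alone.

### C. Assumptions

**Assumption 1.** Any two sensors are joined by a path in $\mathcal G$.

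**Assumption 2 (cooperative excitation).** The regressors are deterministic, $\|\phi_{k,i}\|\le\bar\phi$, and for some integer $h$ and some $\delta_\phi>0$,
$$\sum_{i=1}^m\sum_{t=k}^{k+h-1}\phi_{t,i}\phi_{t,i}^T\ge\delta_\phi^2I_n\quad\text{for all }k.$$

**Assumption 3.** The parameter lies in a known compact convex set $\Omega$ with nonempty interior. Write $\bar\theta=\max_{x\in\Omega}\|x\|$.

**Assumption 4.** The noises $d_{k,i}$ are independent, with continuously differentiable distribution functions $F_{k,i}$. There are positive constants such that
$$\underline f\le F'_{k,i}(x)\le\bar f,\qquad\delta\le F_{k,i}(x)\le1-\delta\qquad\text{whenever }|x-C_i|\le\bar\phi\bar\theta.$$

**Assumption 5.** The variables $\gamma^d_{k,ij}$ are independent of each other and of the noises, and $\mathbb P(\gamma^d_{k,ij}=0)=p<1$.

Compared with [1], these assumptions add the interior of $\Omega$, independence across sensors and links, and the bounds $\bar f$ and $\delta$. They also state that the regressors are deterministic. Each sensor knows the graph, the constants above, and its own $C_i$, $\phi_{k,i}$ and $F_{k,i}$.

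Throughout, $0<\nu<1$ and $\tilde\theta_{k,i}=\hat\theta_{k,i}-\theta$. The network is fixed. Constants $c>0$ and those in $O(\cdot)$ depend on neither time nor $\theta$. The aim is to find the best order, over $(\nu,S)$-algorithms, of
$$R_k=\max_i\sup_{\theta\in\Omega}\mathbb E_\theta\|\tilde\theta_{k,i}\|^2.$$

## III. ALGORITHM DESIGN

The trigger will be a small automaton whose firing probability is very sensitive to the mean of its inputs.

A *program* of length $\ell$ and width $w$ starts in a fixed state and reads bits $b_1,\dots,b_\ell$. It occupies one of $w$ states between reads, and it outputs one bit at the last read. Its transitions may depend on time and on the seed. Different runs use independent parts of the seed.

**Definition 1.** Let $0<q\le\frac12$ and $1\le|G|\le\ell$. A program of length $\ell$ and width $w$ is an *$(\ell,w,q,G)$-amplifier* if the following holds. Whenever the inputs are independent, with $\mathbb P(b_t=1)=(1+u_t)/2$ and $|u_t|\le\varepsilon\le1/(16|G|)$,
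$$\mathbb P(\text{output}=1)=q(1+v),\qquad|v-G\bar u|\le16(G\varepsilon)^2,\qquad\bar u=\frac1\ell\sum_tu_t.\tag{3}$$

The *identity*, which outputs its single input, is a $(1,1,\frac12,1)$-amplifier. Three constructions give larger gains $G$.

*NOR.* Run a program $P$ on $N$ consecutive blocks, and output 1 if all runs output 0. This needs one extra state, in which the program idles after seeing a 1.

*Plain counter.* Take an integer $K\ge64$, and put $\omega=2\pi/K$ and $N=\lfloor\omega^{-2}\rfloor$. Read $N$ bits $o_j$ and keep $X=\sum_j(2o_j-1)$ modulo $K$. Output 1 with probability $(1+\sin\omega X)/2$. The width is $K$.

*Slotted counter.* This is the same counter, but each $o_j$ is an output of a program $P$ of length $\ell$ and width $w$. Each $o_j$ is obtained in a sweep of $K$ slots of length $\ell$, for which the seed supplies a fresh uniform shift $U\in\mathbb Z_K$. A counter holding $x$ idles until slot $x+U$, forgets $x$, and runs $P$ in that slot. At the last read of the slot it recovers $x$ from the slot number and $U$, adds $2o_j-1$, and idles until the sweep ends. There are $K$ waiting states, $w$ running states and $K$ finished states.

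---

**Algorithm 1.** Time is divided into epochs $(T,2T]$, where $T$ is a power of 2. In each epoch choose an $(\ell,w,q,G)$-amplifier, and put
$$B=T^{1-\nu},\qquad L=T^\nu,\qquad\beta=\frac1{m\bar f\bar\phi^2},\qquad\lambda=\Big(1-\frac{\beta\underline f\delta_\phi^2}{2h}\Big)^{1/2}\in(0,1).$$
Let $J$ be the least integer with $\lambda^J|G|\le B^{-1/4}$. For $j=1,\dots,J$, put
$$\rho_j=\lambda^{J-j},\qquad M_j=\Big\lceil\frac B{16q(J-j+1)^2}\Big\rceil,\qquad A_j=\frac{(1-p)qM_j}n.$$
All sensors start the epoch from the same fixed $\vartheta_0\in\Omega$. In round $j$, every sensor $i$ performs the following steps with its own copy of $\vartheta_{j-1}$.

1. **Encoding.** Run the amplifier on $M_j$ consecutive blocks. For each run, the seed supplies an independent uniform $\psi\in\{e_1,\dots,e_n\}$. The input at time $t$ is a dithered bit that equals 1 with probability
$$\frac12+\frac{\rho_j}{2\bar\phi}\,\psi^T\phi_{t,i}\big[F_{t,i}(C_i-\phi_{t,i}^T\vartheta_{j-1})-s_{t,i}\big].$$

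2. **Triggering.** Transmit a pulse whenever a run outputs 1, but send at most $4qM_j$ pulses in the round.

3. **Reconstruction.** A designated neighbor of $i$ adds up the vectors $\psi$ of the pulses that it receives. These $m$ integer vectors are then sent to all sensors along a spanning tree, in binary and in fixed slots. Each bit is repeated $\lceil\ln^2T\rceil$ times, and is read as 0 if all its copies are lost. Let $Y_j$ be the sum of the $m$ vectors.

4. **Fusion.** With $\Pi_\Omega$ the Euclidean projection, set
$$\vartheta_j=\Pi_\Omega\Big\{\vartheta_{j-1}+\frac{\beta\bar\phi}{G\rho_j}\Big(\frac{Y_j}{A_j}-m\mathbf 1\Big)\Big\}.\tag{4}$$

Sensor $i$ reports $\hat\theta_{k,i}=\vartheta_J$ for $2T<k\le4T$. In finitely many initial epochs, it stays silent and uses $\vartheta_0$ as the result.

---

**Remark 1.** The innovation in Step 1 and the compensation by $1-p$ are taken from [1]. The factor $\rho_j$ keeps the amplifier in its linear range while the estimate is still poor. Each $\vartheta_j$ is a function of the log and the seed, so the register holds only the state of the amplifier.

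**Remark 2.** Iterated NOR gates are the read-once formulas used for the coin problem in [10], [11]. The slotted counter adapts the stack-free recursion of [12]. It pays a factor $K$ in length so that widths add rather than multiply. The random shift gives all inputs equal weight, which is needed for time-varying regressors.

## IV. MAIN RESULTS

### A. Convergence rate and communication rate of Algorithm 1

**Lemma 1.** Let $P$ be an $(\ell,w,q,G)$-amplifier.

1. If $g=Nq/(1-q)\ge2$, the NOR of $N$ runs of $P$ is an $(N\ell,w+1,(1-q)^N,-gG)$-amplifier.
2. The plain counter is an $(N,K,\frac12,g)$-amplifier, where $N\le K^2$ and $g=N\tan\omega\cos^N\omega\ge K/26$.
3. If $q=\frac12$, the slotted counter over $P$ is an $(NK\ell,w+2K,\frac12,gG)$-amplifier, with $N$ and $g$ as in item 2.

*Proof.* For the counters, $\omega^{-2}/2\le N\le\omega^{-2}$. Hence $\cos^N\omega\ge1-N\omega^2/2\ge\frac12$ and $g\ge1/(4\omega)\ge K/26$. In all three cases $2\le g\le N$, and in item 1 we have $(1-q)^N\le e^{-1}$. Regard the plain counter as built over the identity.

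Let $|u_t|\le\varepsilon\le1/(16g|G|)$. Split the input into $N$ equal consecutive parts, and let $\bar u_j$ be the average of $u_t$ over part $j$. The new program sees independent bits $o_1,\dots,o_N$ with
$$\mathbb P(o_j=1)=q(1+v_j),\qquad|v_j-G\bar u_j|\le16(G\varepsilon)^2.$$
For the slotted counter this follows by averaging (3) over the slots, because the slot used is uniform given the past. In particular, $|v_j|\le2|G|\varepsilon$. Since $g\ge2$, the average $\bar v$ of the $v_j$ satisfies
$$g|\bar v-G\bar u|\le8(gG\varepsilon)^2.\tag{5}$$

For complex $z_j$ with $\sum|z_j|\le1$, one has $|\prod(1+z_j)-1-\sum z_j|\le(\sum|z_j|)^2$. For NOR, the relative change $v$ of the output probability obeys $1+v=\prod_j(1-gv_j/N)$. Thus $|v+g\bar v|\le4(gG\varepsilon)^2$. For the counters,
$$v=\mathbb E\sin\omega X=\cos^N\omega\cdot\operatorname{Im}\prod_j(1+\mathrm iv_j\tan\omega).$$
Here $\sum|z_j|\le2g|G|\varepsilon/\cos^N\omega\le\frac14$, so $|v-g\bar v|\le8(gG\varepsilon)^2$. Adding (5) gives (3) in each case. ∎

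**Lemma 2.** For large $L$, there are amplifiers with width at most $S$, with $\ell/q\le2L$, and with the following gains.

1. If $S$ is fixed, $|G|\ge c(\ln L)^{S-1}$. If $S\ge2$, one can instead have $q\ge e^{-2}/2$ and $|G|\ge c(\ln L)^{S-2}$.
2. If $S/\ln L\to\infty$, then $G\ge L^{1/3-o(1)}$.
3. If $L^{\mu_0}\le S\le\sqrt L$ for a fixed $\mu_0>0$, then $G\ge c(SL)^{1/3}$.

*Proof.* For item 1, put $\alpha=\ln L/(2S)$. Starting from the identity, apply NOR $S-1$ times, each time with $N=\lceil\alpha/|\ln(1-q)|\rceil$ for the current $q$. Every new $q$ lies in $[e^{-\alpha}/2,e^{-\alpha}]$. Since $q\le|\ln(1-q)|\le q/(1-q)$, each step has $g\ge\alpha$ and $N\le3\alpha e^\alpha$. Hence $|G|\ge\alpha^{S-1}$ and $\ell/q\le(3\alpha e^\alpha)^S\le L$. For the variant, replace $\alpha$ by 2 in the last step.

For item 2, put $K=\lfloor\min\{S/\ln L,\ln L\}\rfloor$, which tends to infinity. Stack $D=\lfloor\ln L/(3\ln K)\rfloor$ slotted counters over the identity. The width is $1+2KD\le S$, and the length is at most $K^{3D}\le L$. The gain is at least $L^{1/3}K^{-1}26^{-D}=L^{1/3-o(1)}$.

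For item 3, start with the plain counter of modulus $K_*=\lfloor S/2\rfloor$. Fix an integer $D\ge1/\mu_0$, and put $K=\lfloor(L/S^2)^{1/(3D)}\rfloor$. If $K<64$, then $L/S^2$ is bounded and this counter suffices. Otherwise, stack $D$ slotted counters of modulus $K$ over it. The width is $K_*+2KD\le S$, and the length is at most $K_*^2K^{3D}\le L$. The gain is at least $cS(L/S^2)^{1/3}=c(SL)^{1/3}$. ∎

**Theorem 1.** Let Assumptions 1–5 hold. Suppose that in each large epoch Algorithm 1 uses an amplifier with $w\le S_T$, $\ell/q\le2T^\nu$ and gain $G=G_T$. Then $\kappa(k)=O(k^{-\nu})$ on every sample path, and
$$R_k=O\Big(\frac1{T^{1-\nu}G_T^2}\Big),\qquad2T<k\le4T.\tag{6}$$
For every $\epsilon>0$, the same bound multiplied by $(\ln k)^{1+\epsilon}$ holds almost surely for $\|\tilde\theta_{k,i}\|^2$.

*Proof.* **Part I: Communication rate.** Since $1\le|G|\le\ell\le L$, we have $J=O(\ln T)$. The runs occupy $\sum_jM_j\ell\le JL+T/4$ steps, and Step 3 occupies $O(\ln^4T)$ steps in total. So the schedule fits in the epoch. Each sensor transmits at most $4q\sum_jM_j+O(\ln^4T)=O(B)$ times. Summing over epochs gives $B_i(k)=O(k^{1-\nu})$.

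**Part II: One round.** First remove the cap in Step 2. Let $E_j$ be the event that, in every round $l\le j$, the cap is not exceeded, Step 3 delivers all bits, and $\|\vartheta_l-\theta\|\le2\bar\theta\lambda^l$. The event $E_0$ is sure. On $E_J$ the capped and uncapped algorithms coincide.

Condition on a history in $E_{j-1}$, including the parts of the seed used so far. All sensors hold the same $\vartheta_{j-1}$. By the mean value theorem, the inputs of a run have
$$u_t=-\frac{\rho_j}{\bar\phi}f_{t,i}\,\psi^T\phi_{t,i}\phi_{t,i}^T(\vartheta_{j-1}-\theta),\qquad f_{t,i}\in[\underline f,\bar f].$$
Thus $|u_t|\le\varepsilon:=2\bar f\bar\phi\bar\theta\lambda^{J-1}$. Since $|G|\varepsilon=O(B^{-1/4})$, (3) applies for large $T$.

Let $I_j$ be the interval covered by the runs, and put
$$H_j=\frac1{|I_j|}\sum_i\sum_{t\in I_j}f_{t,i}\phi_{t,i}\phi_{t,i}^T.$$
For large $T$ we have $|I_j|\ge h$. Assumption 2 then gives $\frac{\underline f\delta_\phi^2}{2h}I_n\le H_j\le\beta^{-1}I_n$, so $\|I_n-\beta H_j\|\le\lambda^2$. Define $\zeta_j$ by
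$$\frac{Y_j}{A_j}-m\mathbf 1=-\frac{G\rho_j}{\bar\phi}H_j(\vartheta_{j-1}-\theta)+\zeta_j,$$
where $Y_j$ is the true sum. Averaging (3) over $\psi$ and the losses, and summing over sensors and runs, shows that the conditional mean of $\zeta_j$ is $O(B^{-1/2})$.

Each coordinate of $Y_j$ is a sum of independent indicators with total mean at most $2mA_j$, and $A_j\ge cB/(J-j+1)^2$. The variance bound and Bernstein's inequality give, conditionally,
$$\mathbb E\|\zeta_j\|^2=O\Big(\frac{(J-j+1)^2}B\Big),\qquad\mathbb P(\|\zeta_j\|>B^{-1/3})\le2ne^{-cB^{1/3}/J^2}.\tag{7}$$
If Step 3 succeeds, (4) and the nonexpansiveness of $\Pi_\Omega$ yield
$$\|\vartheta_j-\theta\|\le\lambda^2\|\vartheta_{j-1}-\theta\|+\frac{\beta\bar\phi}{|G|\rho_j}\|\zeta_j\|.\tag{8}$$

**Part III: Convergence rate.** The minimality of $J$ gives $1/(|G|\rho_j)\le\lambda^{j-1}B^{1/4}$. If $\|\zeta_j\|\le B^{-1/3}$ and $T$ is large, the right side of (8) is therefore at most
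$$2\bar\theta\lambda^{j+1}+\beta\bar\phi\lambda^{j-1}B^{-1/12}\le2\bar\theta\lambda^j.$$
The conditional mean number of pulses of a sensor is at most $2qM_j$, so it exceeds the cap with probability at most $e^{-cB/J^2}$. Step 3 fails with probability $O(p^{\ln^2T}\ln T)$. Together with (7), this gives $\mathbb P(E_J^c)=O(T^{-3})$.

Iterate (8) on $E_J$, and apply Minkowski's inequality and (7):
$$\big(\mathbb E[\|\vartheta_J-\theta\|^2;E_J]\big)^{1/2}\le2\bar\theta\lambda^{2J}+O\Big(\frac1{|G|\sqrt B}\sum_{j=1}^J\lambda^{J-j}(J-j+1)\Big)=O\Big(\frac1{|G|\sqrt B}\Big).$$
Outside $E_J$ the error is at most $2\bar\theta$, and $BG^2\le T^3$. This proves (6). The estimate changes once per dyadic epoch, so Markov's inequality and the Borel–Cantelli lemma give the almost sure bound. ∎

### B. A lower bound for all algorithms

The information in one transmission will be bounded through the variation of a martingale that has few possible values until it stops.

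**Definition 2.** A finitely valued martingale $V_0=0,V_1,\dots,V_L$ is *$S$-thin* if there are a stopping time $\tau\in\{1,\dots,L\}$ and deterministic sets $\mathcal A_t$ of at most $S$ reals such that $V_t\in\mathcal A_t$ on $\{\tau>t\}$ and $V_t=V_\tau$ on $\{\tau\le t\}$.

Write $\Delta_t=V_t-V_{t-1}$ and $\sigma^2=\mathbb EV_L^2=\sum_t\mathbb E\Delta_t^2$. Values that have probability zero on $\{\tau>t\}$ are removed from $\mathcal A_t$.

The next proof pairs the second moment with the mean distance between two independent copies. This device comes from the solution of the maximum overhang problem [13].

**Lemma 3.** An $S$-thin martingale satisfies $\sum_t\mathbb E|\Delta_t|\le\min\{\sqrt L,\,2(SL)^{1/3}\}\,\sigma$.

*Proof.* The first bound is the Cauchy–Schwarz inequality. For $x\in\mathcal A_{t-1}$, let $P_{t,x}$ be the probability of $\{\tau\ge t,V_{t-1}=x\}$. Let $\delta_{t,x}$ be the conditional mean of $|\Delta_t|$ on this event. Then
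$$\sum_t\mathbb E|\Delta_t|=\sum_{t,x}P_{t,x}\delta_{t,x},\qquad\sum_{t,x}P_{t,x}\delta_{t,x}^2\le\sigma^2.$$

Let $V'$ be an independent copy. The process $|V_t-V_t'|$ is a submartingale. If both copies are unstopped and equal to $x$ at time $t-1$, its increment is $|\Delta_t-\Delta_t'|$. By Jensen's inequality, the mean of this increment on that event is at least $\delta_{t,x}$. Hence
$$\sum_{t,x}P_{t,x}^2\delta_{t,x}\le\mathbb E|V_L-V_L'|\le\sqrt2\,\sigma.$$
There are at most $SL$ pairs $(t,x)$, and $P\delta=(P\delta^2)^{1/3}(P^2\delta)^{1/3}$. Hölder's inequality gives $\sum P_{t,x}\delta_{t,x}\le(SL\cdot\sigma^2\cdot\sqrt2\sigma)^{1/3}$. ∎

For small $S$, the next proof uses the monotonization and random restriction method of [10], [11]. Tracking an $\ell_r$ norm of weights gives a dependence on $S$ analogous to Rossman's bound for formulas [14].

**Lemma 4.** Let $r\ge2$ and $a_1,\dots,a_L\ge0$. An $S$-thin martingale satisfies
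$$\sum_ta_t\mathbb E|\Delta_t|\le2(32r)^{S-1}\|a\|_r\,\sigma.\tag{9}$$
If $\tau\equiv L$ and $S\ge2$, the factor $2(32r)^{S-1}$ may be replaced by $9(32r)^{S-2}$.

*Proof.* **Part I: Base cases.** Since $\max_ta_t\le\|a\|_r$, it suffices here to bound $\sum_t\mathbb E|\Delta_t|$.

Let $S=1$. Then $\Delta_t$ vanishes on $\{\tau<t\}$, is constant on $\{\tau>t\}$, and has mean zero. So $\mathbb E|\Delta_t|\le2\mathbb E[|\Delta_t|;\tau=t]$, and the sum is at most $2\mathbb E|\Delta_\tau|\le2\sigma$.

Let $S=2$ and $\tau\equiv L$. For $t<L$, let $x_t^-\le x_t^+$ be the values of $V_t$. The intervals $[x_t^-,x_t^+]$ increase with $t$. A positive step from $x_{t-1}^+$ must land at $x_t^+$, so
$$\mathbb E[|\Delta_t|;V_{t-1}=x_{t-1}^+]\le2(x_t^+-x_{t-1}^+)\,\mathbb P(V_t=x_t^+).$$
On every path, $\sum_{t<L}(x_t^+-x_{t-1}^+)I_{\{V_t=x_t^+\}}\le\max_t|V_t|$. The lower values are treated in the same way. Doob's inequality gives $\sum_{t<L}\mathbb E|\Delta_t|\le8\sigma$, and the last step adds at most $\sigma$.

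It remains to show that passing from $S-1$ to $S$ costs a factor of at most $32r$.

**Part II: A monotone realization.** Call $X_t=(V_t,I_{\{\tau>t\}})$ the state, and call it *live* if $\tau>t$. For $x\in\mathcal A_{t-1}$, order the possible successors of the live state $x$ by value. Let $Q_{t,x}$ be the corresponding quantile map of their conditional law.

Take independent fair signs $\xi_t$ and independent uniforms $U_t\in(0,1)$. Define a Markov chain that stays put in stopped states and moves from the live state $x$ to
$$f_t^{\xi_t}(x),\qquad f_t^\pm(x)=Q_{t,x}\big((1\pm U_t)/2\big).$$
Its pairs of consecutive states have the same laws as $(X_{t-1},X_t)$. Its value is a martingale, and it stops exactly at $L$ if $\tau\equiv L$. We may therefore replace $X$ by this chain.

Given the live state $x$, the mean of $\xi_t\Delta_t$ is the mean absolute deviation of $V_t$ from a median. This is at least half its mean absolute deviation from its mean $x$. With $Z=V_L$, it follows that
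$$\mathbb E|\Delta_t|\le2\mathbb E[\xi_t\Delta_t]=2\mathbb E[\xi_tZ].\tag{10}$$

Call a map *narrow* if its image contains at most $S-1$ live states. Call $t$ *active* if $f_t^+\ne f_t^-$. If neither map is narrow, both are bijections from $\mathcal A_{t-1}$ onto the live states at time $t$, so their values have the same sum. Since $f_t^+\ge f_t^-$ pointwise in value, they then coincide. Hence each active time has a narrow map.

**Part III: Random restriction.** Declare each time *free* independently with probability $\frac12$. Let $\mathcal R$ be generated by all $U_t$, the free set, and the signs at the nonfree times. A *cut* is an active nonfree time whose sign selects a narrow map. Given the $U_t$, the active times are cuts independently, each with probability at least $\frac14$.

Partition $\{1,\dots,L\}$ into blocks that end at the cuts and at $L$. Let $b_j$ be the sum of $a_t$ over the active times in block $j$. Put
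$$\bar V_j=\mathbb E[Z\mid\mathcal R,\text{ signs in blocks }1,\dots,j]-\mathbb E[Z\mid\mathcal R].$$
Given $\mathcal R$, this is a function of the state at the end of block $j$. So $\bar V$ is an $(S-1)$-thin martingale, stopped at the block in which the chain stops. If $\tau\equiv L$, that block is the last one.

Signs at inactive times do not affect $Z$. The sum of $a_t\xi_t$ over the free active times of block $j$ is centered, independent of the earlier blocks, and bounded by $b_j$. Let $c_{S-1}$ be the factor in the induction hypothesis. Then
$$\mathbb E\Big[Z\sum_{t\text{ free}}a_t\xi_t\Bigm|\mathcal R\Big]\le\sum_jb_j\,\mathbb E\big[|\bar V_j-\bar V_{j-1}|\bigm|\mathcal R\big]\le c_{S-1}\|b\|_r\,\mathbb E[Z^2\mid\mathcal R]^{1/2}.$$
Each time is free with probability $\frac12$. So (10), the Cauchy–Schwarz inequality and $r\ge2$ give
$$\sum_ta_t\mathbb E|\Delta_t|\le4c_{S-1}\big(\mathbb E\|b\|_r^r\big)^{1/r}\sigma.\tag{11}$$

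For active $t$, let $n_t$ be the number of active times in its block. By convexity, $\|b\|_r^r\le\sum_{t\text{ active}}n_t^{r-1}a_t^r$. Split $n_t$ into the counts before $t$ and from $t$ onward. Given the $U_t$, each count exceeds an integer $y$ with probability at most $(3/4)^y$. It is thus stochastically dominated by $1+3.5E$, with $E$ standard exponential, and its $L^r$ norm is at most $1+3.5r\le4r$. Hence $\mathbb E\|b\|_r^r\le(8r)^r\|a\|_r^r$, and (11) completes the induction. ∎

Define
$$\Gamma(S,L)=\min\Big\{\sqrt L,\ \ 2(SL)^{1/3},\ \ \inf_{r\ge2}2(32r)^{S-1}L^{1/r}\Big\}.$$

**Theorem 2.** Let Assumptions 1–5 hold. Fix $k$ and $1\le B\le k$, and put $L=\lceil k/B\rceil$. Suppose that an algorithm (2) satisfies $\mathbb E_\theta B_i(k)\le B$ for all $i$ and all $\theta\in\Omega$. Then, for every sensor $i$,
$$\sup_{\theta\in\Omega}\mathbb E_\theta\|\tilde\theta_{k,i}\|^2\ge\frac c{B\,\Gamma(S_k,L)^2},\tag{12}$$
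where $c$ depends only on $m,\bar f,\bar\phi,\delta$ and $\Omega$.

The bound remains valid if packets have arbitrary length and every log contains all past packets and loss variables of the network. For time-triggered algorithms with $S_k\ge2$, $\Gamma$ may be replaced by $9(32r)^{S_k-2}L^{1/r}$ for any $r\ge2$.

*Proof.* **Part I: An enlarged record.** Call $t\le k$ a *checkpoint* of sensor $i$ if it transmits at $t$, if $L$ divides $t$, or if $t=k$. Each sensor has at most $3B$ checkpoints in expectation. Let $Y$ consist of the seed, the loss variables, and the time, register and packet (if any) at every checkpoint of every sensor. All estimates at time $k$ are functions of $Y$.

Restrict $\theta$ to a segment $\{\theta_0+ye_1:|y|\le r_0\}\subset\Omega$. The score of $s_{t,i}$ with respect to $y$ is a centered function $\eta_{t,i}$ of $s_{t,i}$, and $|\eta_{t,i}|\le\bar\eta:=\bar f\bar\phi/\delta$. Put $\Lambda_i=\sum_{t\le k}\eta_{t,i}$. The score of $Y$ is $\sum_i\mathbb E[\Lambda_i\mid Y]$, so its Fisher information satisfies
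$$\mathcal I(y)\le m\sum_i\mathbb E\big(\mathbb E[\Lambda_i\mid Y,s_{-i}]\big)^2,\tag{13}$$
where $s_{-i}$ denotes the measurements of the other sensors.

**Part II: Decomposition over checkpoints.** Fix $i$, and condition on the seed, the losses and $s_{-i}$. The rest of the network is now a deterministic causal function of the packets of sensor $i$. Let $t_1<t_2<\cdots$ be its checkpoints, with $t_0=0$, and let $O_j$ be the record made at $t_j$. Knowing $Y$ is equivalent to knowing all the $O_j$. Put
$$\Lambda^{(j)}=\sum_{t_{j-1}<t\le t_j}\eta_{t,i},\qquad Z_j=\mathbb E[\Lambda^{(j)}\mid O_1,\dots,O_j],$$
and set both to zero after the last checkpoint.

The record $O_j$ contains the register. Later records are therefore functions of $O_1,\dots,O_j$ and the measurements after $t_j$. Given $O_1,\dots,O_j$, those measurements are independent of the earlier ones. Hence $\mathbb E[\Lambda^{(j)}\mid Y]=Z_j$. Optional stopping gives $\mathbb E[Z_j\mid O_1,\dots,O_{j-1}]=0$. Consequently
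$$\mathbb E\big(\mathbb E[\Lambda_i\mid Y]\big)^2=\sum_j\mathbb EZ_j^2.\tag{14}$$

**Part III: Information per checkpoint.** Condition further on $O_1,\dots,O_{j-1}$, with $t_*=t_{j-1}<k$. Let $\tau=t_j-t_*\le L$. Let $V_t$ be the conditional mean of $Z_j$ given the next $t$ measurements of sensor $i$.

On $\{\tau>t\}$, the sensor has been silent since $t_*$, so all logs and all other registers are deterministic. There $V_t$ is a function of $x_{t_*+t,i}$ alone. On $\{\tau\le t\}$, we have $V_t=Z_j$. Thus $V$ is $S_k$-thin, and Lemmas 3 and 4 give
$$\mathbb EZ_j^2=\mathbb E[Z_j\Lambda^{(j)}]=\sum_t\mathbb E\big[\Delta_t\,\eta_{t_*+t,i}\,I_{\{\tau\ge t\}}\big]\le\bar\eta\,\Gamma\,(\mathbb EZ_j^2)^{1/2}.$$
So each checkpoint contributes at most $\bar\eta^2\Gamma^2$ to (14). For a time-triggered algorithm, $\tau$ is deterministic under the conditioning, and the second statement of Lemma 4 applies with horizon $\tau$. Removing the conditioning and using (13) gives
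$$\mathcal I(y)\le3m^2\bar\eta^2B\Gamma^2.$$

**Part IV: Estimation error.** The van Trees inequality [15], with prior density $r_0^{-1}\cos^2(\pi y/2r_0)$ on $[-r_0,r_0]$, bounds the Bayes squared error of any estimator of $y$ below by $(\bar{\mathcal I}+\pi^2/r_0^2)^{-1}$. Here $\bar{\mathcal I}$ is the prior average of the Fisher information.

Given the seed and the losses, $Y$ has finitely many values, with positive continuously differentiable probabilities. So the inequality applies conditionally, and Jensen's inequality removes the conditioning. Since $B\Gamma^2\ge1$, (12) follows. ∎

### C. The trade-off

Call $r_k$ the *optimal order* for a class of algorithms if every member has $\liminf_kR_k/r_k>0$ and some member has $R_k=O(r_k)$. Call $\gamma$ the *optimal exponent* if every member has $R_k\ge k^{-\gamma-o(1)}$ and some member has $R_k\le k^{-\gamma+o(1)}$.

**Theorem 3.** Let Assumptions 1–5 hold and $0<\nu<1$. The following statements hold for $(\nu,S)$-algorithms, and Algorithm 1 attains each rate.

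(a) If $S_k\equiv S$, the optimal order is $k^{-(1-\nu)}(\ln k)^{-2(S-1)}$.

(b) If $S_k=o(\ln k)$, the optimal exponent is $1-\nu$.

(c) If $S_k/\ln k\to\infty$ and $S_k=k^{o(1)}$, the optimal exponent is $1-\nu/3$.

(d) If $S_k\asymp k^\mu$ with $\mu>0$, the optimal order is $k^{-1}+k^{-1+(\nu-2\mu)/3}$.

Moreover, $R_k=O(1/k)$ is attainable if and only if $\liminf_kS_k/k^{\nu/2}>0$.

*Proof.* For the lower bounds, apply Theorem 2 with $B\asymp k^{1-\nu}$, so that $L\asymp k^\nu$. In (a), the choice $r=\ln L$ gives $\Gamma=O((\ln k)^{S-1})$. In (b), take $r=\ln L/S_k\to\infty$. Then
$$\ln\Gamma\le\ln2+\frac{\ln(32er)}r\ln L=o(\ln k).$$
In (c) and (d), use the first two terms of $\Gamma$. The second term also shows that $R_k=O(1/k)$ forces $(S_kL)^{2/3}\ge cL$, and hence $S_k\ge c'k^{\nu/2}$.

For the upper bounds, apply Theorem 1. Use item 1 of Lemma 2 in (a), the identity in (b), and item 2 in (c). In (d) and in the last assertion, use item 3 with $S=\min\{S_T,\lfloor T^{\nu/2}\rfloor\}$. ∎

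**Theorem 4.** Let Assumptions 1–5 hold, and fix $S\ge1$. Time-triggered $(\nu,S+1)$-algorithms have optimal order $k^{-(1-\nu)}(\ln k)^{-2(S-1)}$, the same as general $(\nu,S)$-algorithms.

*Proof.* The lower bound is the last statement of Theorem 2 with $r=\ln L$. For the upper bound, take the variant in item 1 of Lemma 2 with width $S+1$, for which $q\ge e^{-2}/2$. In Step 2, transmit the output of every run, and let the neighbor count the ones that it receives. The schedule is now fixed, and the runs use $\sum_jM_j=O(B)$ packets per epoch. Parts II and III of the proof of Theorem 1 apply unchanged. ∎

**Remark 3.** The condition in Theorem 3(b) is sharp. If $S_k\ge c\ln k$ for some $c>0$, one can stack $\lfloor c'\ln T\rfloor$ slotted counters with $K=64$, for a small $c'>0$. Each at least doubles the gain, so the exponent exceeds $1-\nu$. The exact exponent for $S_k\sim c\ln k$ is not determined here.

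### D. Sensors without logs or feedback

Algorithm 1 centers its amplifier at the current estimate, which is computed from the log. A register with $k^{o(1)}$ states could not even store that estimate. For periodic models, centering can be avoided. The counters are allowed to wrap around at every level, and the collector undoes the wrapping. Reading a sine and a cosine at successive scales is familiar from phase estimation [16].

**Theorem 5.** Let Assumptions 1–5 hold. Suppose that $\phi_{k,i}$ and $F_{k,i}$ have period $h$ in $k$, and that sensor 1 knows them and the thresholds. Then sensor 1 attains the rates in Theorem 3(b)–(d) by a $(\nu,S)$-algorithm with the following properties.

- Every other sensor uses only the clock, its register, its current measurement, a fresh private dither, and the packets received in the preceding step.
- No other sensor reacts to a packet from sensor 1.
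- The value of $p$ is not used.

*Proof.* Work in an epoch, with $B=T^{1-\nu}$ and $L=T^\nu$.

**Part I: Expansion at every operating point.** Identify bits with signs. If the inputs of a program $P$ are i.i.d. signs of mean $u\in[-1,1]$, let $f_P(u)$ be the mean of its output sign. For such inputs, the shifts of the slotted counters can be set to zero.

Allow each counter to read out either $\sin\omega X$ or $\cos\omega X$. A counter fed with signs of mean $u$ then has output mean equal to the imaginary or real part of
$$\chi_K(u)=(\cos\omega+\mathrm iu\sin\omega)^N.$$
We have $|\chi_K|\ge\frac12$. Its argument $N\arctan(u\tan\omega)$ has derivative in $[K/26,K/3]$. If $|u-u'|\le1/K$, the two arguments differ by an angle $\varphi\in[K|u-u'|/26,\frac13]$, and
$$|\chi_K(u)-\chi_K(u')|\ge\tfrac12\sin\varphi\ge\varphi/\pi.$$
Hence, for $|u-u'|\le1/K$,
$$\text{one of the two read-outs separates }u\text{ and }u'\text{ by at least }\frac K{120}|u-u'|.\tag{15}$$

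**Part II: A separating family.** We construct a family $\mathcal P$ of programs, each of width at most $S_T$ and length at most $L$. With $\Delta=\max_{P\in\mathcal P}|f_P(u)-f_P(u')|$, it will satisfy
$$\Delta\le B^{-1/4}/120\quad\Longrightarrow\quad|u-u'|\le\Delta/G\qquad\text{for all }u,u'\in[-1,1].\tag{16}$$
In case (b), the identity alone gives (16) with $G=1$.

In case (c), take $K$ and $D$ from item 2 of Lemma 2. Let $\mathcal P$ contain all stacks of at most $D$ slotted counters over the identity, with every choice of read-outs. Under the premise of (16), all separations are at most $1/K$. Thus (15) can be applied $D$ times in succession. This gives $G=(K/120)^D=L^{1/3-o(1)}$, with $|\mathcal P|\le2^{D+1}=L^{o(1)}$.

In case (d), take $K_*$, $K$ and $D$ from item 3 of Lemma 2, with $S=\min\{S_T,\lfloor\sqrt L\rfloor\}$. Choose the constant $D$ large enough that $K\le B^{1/4}$. Choose a constant integer $D'$ with $2K_*^{1/D'}\le B^{1/4}$, and put $K_j=\lfloor K_*^{j/D'}\rfloor$ for $1\le j\le D'$. Let $\mathcal P$ contain:

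- the identity;
- both plain counters of each modulus $K_j$;
- if $K\ge64$, all stacks of at most $D$ slotted counters of modulus $K$ over the two plain counters of modulus $K_*$.

Under the premise of (16), the identity gives $|u-u'|\le1/K_1$. If $|u-u'|\le1/K_j$ with $j<D'$, then (15) gives $|u-u'|\le120\Delta/K_j\le1/K_{j+1}$. So $|u-u'|\le1/K_*$. Now apply (15) to modulus $K_*$ and then to each slotted level. This proves (16) with $G\ge c(SL)^{1/3}$ and $|\mathcal P|=O(1)$.

**Part III: Transmission and decoding.** The measurements split into $mh$ i.i.d. streams, indexed by the sensor $i$ and the phase $l\le h$. Their sign means are
$$u_{l,i}(\theta)=2F_{l,i}(C_i-\phi_{l,i}^T\theta)-1.$$
Give each stream its own window of $\lfloor T/(mh)\rfloor$ steps. In that window, sensor $i$ runs each $P\in\mathcal P$ exactly $M=\lfloor B/(2mh^2|\mathcal P|)\rfloor$ times on the stream and transmits each output. For large $T$, the runs finish at least $m$ steps before the window ends.

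The sensors on a fixed path from $i$ to 1 forward each packet in the step after receiving it. Sensor 1 finds its own outputs in its log. Each sensor sends $O(B)$ packets per epoch, and each output arrives independently with probability at least $(1-p)^m$.

For a stream with mean $u$, let $\hat f_P$ be the average of the received outputs of $P$, or 0 if none arrives. Put $\zeta=\max_P|\hat f_P-f_P(u)|$. Chernoff's bound for the number of arrivals and Hoeffding's inequality give
$$\mathbb E\zeta^2=O(|\mathcal P|^2/B),\qquad\mathbb P(\zeta>B^{-1/4}/240)=O\big(|\mathcal P|e^{-c\sqrt B/|\mathcal P|}\big).$$
Let $\hat u$ minimize $\max_P|\hat f_P-f_P(\cdot)|$ on $[-1,1]$. The pair $(u,\hat u)$ has $\Delta\le2\zeta$, so (16) gives
$$\mathbb E(\hat u-u)^2=O\Big(\frac{|\mathcal P|^2}{BG^2}\Big).$$

Finally, let $\hat\theta$ minimize $\sum_{l,i}(\hat u_{l,i}-u_{l,i}(\cdot))^2$ on $\Omega$, and report it during the next epoch. By Assumptions 2 and 4,
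$$\sum_{l,i}\big(u_{l,i}(\theta)-u_{l,i}(\theta')\big)^2\ge4\underline f^2\delta_\phi^2\|\theta-\theta'\|^2.$$
Hence $\mathbb E\|\hat\theta-\theta\|^2=O(|\mathcal P|^2/(BG^2))$. The values of $G$ and $|\mathcal P|$ from Part II give the stated rates. ∎

## V. NUMERICAL EXAMPLE

Take the example of [1], with six sensors, $n=3$, independent standard Gaussian noises and independent losses with $p=0.1$. Each sensor excites one coordinate, and Assumptions 1–5 hold. The table lists optimal mean square exponents. Its entries are evaluated from Theorem 3 and are not simulation results.

| Register size | $\nu=0.2$ | $\nu=0.4$ | $\nu=0.6$ |
|---|---|---|---|
| any fixed $S$ | $4/5$ | $3/5$ | $2/5$ |
| $S_k\asymp\ln^2k$ | $14/15$ | $13/15$ | $4/5$ |
| $S_k\asymp k^{0.1}$ | $1$ | $14/15$ | $13/15$ |
| $S_k\asymp k^{0.3}$ | $1$ | $1$ | $1$ |

The first row is the exponent guaranteed in [1], and a static trigger already attains it. At $\nu=0.6$, a register of about $2\log_2\ln k$ bits doubles this exponent at the same order of bit-rate. The constants in the constructions are large, so these comparisons are asymptotic.

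## VI. CONCLUSIONS

Under Assumptions 1–5, the accuracy lost by communicating at rate $k^{-\nu}$ is governed by the memory available for untransmitted measurements. The mean square exponent falls short of 1 by $\nu$ for sublogarithmic registers, and by $\nu/3$ for superlogarithmic but subpolynomial ones. The loss disappears at order $k^{\nu/2}$ states. Longer packets, acknowledgements and lossless links improve none of these orders. Three questions remain open here: the exact exponent for $S_k\sim c\ln k$, the optimal rate without feedback for general time-varying regressors, and the corresponding trade-off for sensors without a clock.
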